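# A short proof of the optimal V cycle bounds for algebraic multilevel preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the recursive block factorization preconditioner of a symmetric positive definite matrix, stabilized by smoothing on the coarse levels. Notay proved eigenvalue bounds for this V cycle that do not depend on the number of levels. He assumed suitably damped symmetric positive definite smoothers and a two-sided approximation property whose lower constant is less than 2.

We derive both bounds at once, with the same constants, by comparing two sums taken along the residuals of one cycle. The proof needs no matrix square root, Schur complement or projection, and no eigenvalue bound is carried from one level to the next. It also allows weaker damping. It covers symmetric positive definite approximations of the pivot blocks as well, provided that the resulting two-level scheme has the approximation property.

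**keywords:** iterative methods for linear systems, multilevel preconditioning, V cycle, approximation property.

**AMS classification:** 65F08, 65F10, 65N55.

## 1 Introduction

Let

$$A\mathbf u=\mathbf b \tag{1.1}$$

be a symmetric positive definite (SPD) system, to be solved by conjugate gradients with a preconditioner $B$. When $B$ is built on a hierarchy of grids, one wants a bound on

$$\kappa(B^{-1}A)=\frac{\lambda_{\max}(B^{-1}A)}{\lambda_{\min}(B^{-1}A)}$$

that does not grow with the depth of the hierarchy.

For recursive block factorizations, this is classically achieved by polynomial acceleration in a W cycle (e.g. [1]). Notay [13] showed that a V cycle is enough when smoothing is added on the coarse levels and a two-sided approximation property holds, with lower constant $c_A<2$ and upper constant $C_A$. For suitably damped SPD smoothers, his main result [13, Theorem 3.1] places the preconditioned spectrum at every coarse level in

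$$\Big[\frac{2}{2+C_A}\ ,\ \frac{2}{2-c_A}\Big]. \tag{1.2}$$

The proof in [13] is the only one of this two-sided statement that we know. It adapts the induction of Braess and Hackbusch [2, 8]. All matrices are first transformed using the square roots of the pivot block and of the Schur complement. Each end of (1.2) is then propagated through the levels by a separate estimate.

For multigrid with Galerkin coarse matrices, there is also the short argument of McCormick [10] (see [9, 11, 12]). It relies on the exact coarse grid correction being an orthogonal projection, which is not the case here. Theories that do without the Galerkin relation (e.g. [4, 6, 7]) have different hypotheses, typically an energy bound on the prolongation or a large or growing number of smoothing steps.

Here, we follow one residual down the cycle. The error of the V cycle turns out to be a sum of two-level errors, and the V cycle itself dominates a matching sum of smoothing terms. The approximation property compares these sums term by term, and (1.2) follows.

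Both sums have precedents. The first is a quadratic form version of the expansion of the error in Brenner's additive theory [5, 6]. The second corresponds to the telescoping energy identity of Bramble, Pasciak, Wang and Xu [3], and to the additive form of the V cycle used by Vassilevski and Yang [14]. Measuring the two-level error against the energy removed by the smoother is McCormick's idea [10]. Our contribution is the observation that comparing the two sums proves the whole of Notay's theorem, whatever the sign of the two-level errors.

The preconditioner is defined in Section 2 and the theorem is proved in Section 3, without recourse to any cited result. Section 4, which the proof does not need, deals with approximate pivot blocks and with the sharpness of the bounds.

## 2 The multilevel preconditioner as a coarse grid correction

Let $A_1,\dots,A_\ell=A$ be SPD matrices. For $k\ge2$, let

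$$A_k=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},$$

where $A_{22}$ has the same order as $A_{k-1}$ (we omit the level index on the blocks). Let $R_2,\dots,R_{\ell-1}$ be SPD matrices, the smoothers.

For $k=2,\dots,\ell$, the two-level preconditioner $T_k$ and the multilevel preconditioner $B_k$ are

$$T_k=\begin{pmatrix}A_{11}&\\A_{21}&A_{k-1}\end{pmatrix}\begin{pmatrix}I&A_{11}^{-1}A_{12}\\&I\end{pmatrix},\qquad
B_k=\begin{pmatrix}A_{11}&\\A_{21}&M_{k-1}^{-1}\end{pmatrix}\begin{pmatrix}I&A_{11}^{-1}A_{12}\\&I\end{pmatrix}, \tag{2.1}$$

where $M_1=A_1^{-1}$ and

$$I-M_kA_k=(I-R_kA_k)(I-B_k^{-1}A_k)(I-R_kA_k),\qquad k=2,\dots,\ell-1. \tag{2.2}$$

The system (1.1) is preconditioned by $B_\ell$. This is the method of [13], where levels appear as superscripts and $T_k$ is written $B^{(k)}_{(2)}$.

We put these definitions in a more convenient form. Let

$$F_k=\begin{pmatrix}A_{11}^{-1}&0\\0&0\end{pmatrix},\qquad p_k=\begin{pmatrix}-A_{11}^{-1}A_{12}\\I\end{pmatrix},$$

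and note that $F_k$ is nonnegative definite. Inverting the triangular factors in (2.1) gives

$$T_k^{-1}=F_k+p_k\,A_{k-1}^{-1}\,p_k^t,\qquad B_k^{-1}=F_k+p_k\,M_{k-1}\,p_k^t. \tag{2.3}$$

Multiplying (2.2) on the right by $A_k^{-1}$ gives

$$A_k^{-1}-M_k=(I-A_kR_k)^t\,(A_k^{-1}-B_k^{-1})\,(I-A_kR_k). \tag{2.4}$$

Relations (2.3), (2.4) define symmetric matrices $M_k$ without inverting any of them. We work with these relations only. Theorem 3.1 will show that, under its assumptions, every $M_k$ is positive definite, so that (2.1) is meaningful too.

## 3 Theoretical analysis

We first bound from below the energy removed by one smoothing step.

**Lemma 3.1** *Let $A$ and $R$ be SPD matrices with $\lambda_{\max}(RA)\le\frac32$. For any $\mathbf v$, the vector $\mathbf w=(I-AR)\mathbf v$ satisfies*

$$\mathbf v^tA^{-1}\mathbf v-\mathbf w^tA^{-1}\mathbf w\ \ge\ 2\,\mathbf w^tR\,\mathbf w. \tag{3.1}$$

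**Proof** Write $\mathbf w=\mathbf v-\mathbf z$, where $A^{-1}\mathbf z=R\mathbf v$. Then

$$\begin{aligned}
\mathbf w^tA^{-1}\mathbf w&=\mathbf v^tA^{-1}\mathbf v-2\,\mathbf v^tR\,\mathbf v+\mathbf z^tA^{-1}\mathbf z,\\
2\,\mathbf w^tR\,\mathbf w&=2\,\mathbf v^tR\,\mathbf v-4\,\mathbf z^tA^{-1}\mathbf z+2\,\mathbf z^tR\,\mathbf z.
\end{aligned}$$

The sum of these two lines is $\mathbf v^tA^{-1}\mathbf v-\mathbf z^t(3A^{-1}-2R)\mathbf z$, and $3A^{-1}-2R$ is nonnegative definite by assumption. ∎

The following theorem contains [13, Theorem 3.1], which has $1$ in place of $\frac32$ and takes $c_A$, $C_A$ positive.

**Theorem 3.1** *Let $A_k$, $R_k$, $T_k$, $M_k$ be as in Section 2, and let $0\le c_A<2$, $C_A\ge0$. Suppose that, for $k=2,\dots,\ell-1$, one has $\lambda_{\max}(R_kA_k)\le\frac32$ and*

$$-c_A\,\mathbf w^tR_k\mathbf w\ \le\ \mathbf w^t(A_k^{-1}-T_k^{-1})\mathbf w\ \le\ C_A\,\mathbf w^tR_k\mathbf w\qquad\forall\,\mathbf w. \tag{3.2}$$

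*Then, for $j=1,\dots,\ell-1$, the matrix $M_j$ is SPD and*

$$\lambda_{\min}(M_jA_j)\ge\frac{2}{2+C_A},\qquad \lambda_{\max}(M_jA_j)\le\frac{2}{2-c_A}. \tag{3.3}$$

**Proof** Take any vector $\mathbf v_j$ at level $j$, and form the smoothed and restricted residuals

$$\mathbf w_k=(I-A_kR_k)\mathbf v_k,\qquad \mathbf v_{k-1}=p_k^t\mathbf w_k,\qquad k=j,\dots,2.$$

Put $m_k=\mathbf v_k^tM_k\mathbf v_k$ and $e_k=\mathbf v_k^tA_k^{-1}\mathbf v_k-m_k$. In each of the next two lines, the first step is (2.4) and the second is (2.3). The inequality also uses (3.1) and $\mathbf w_k^tF_k\mathbf w_k\ge0$:

$$\begin{aligned}
e_k&=\mathbf w_k^t(A_k^{-1}-B_k^{-1})\mathbf w_k\ =\ \mathbf w_k^t(A_k^{-1}-T_k^{-1})\mathbf w_k+e_{k-1},\\
m_k&=\mathbf v_k^tA_k^{-1}\mathbf v_k-\mathbf w_k^tA_k^{-1}\mathbf w_k+\mathbf w_k^tB_k^{-1}\mathbf w_k\ \ge\ 2\,\mathbf w_k^tR_k\mathbf w_k+m_{k-1}.
\end{aligned}$$

Since $e_1=0$ and $m_1\ge0$, summation gives

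$$e_j=\sum_{k=2}^j\mathbf w_k^t(A_k^{-1}-T_k^{-1})\mathbf w_k,\qquad m_j\ \ge\ 2\sum_{k=2}^j\mathbf w_k^tR_k\mathbf w_k. \tag{3.4}$$

Applying (3.2) to each term, we get $-\frac{c_A}{2}\,m_j\le e_j\le\frac{C_A}{2}\,m_j$. After adding $m_j$, this reads

$$\Big(1-\frac{c_A}{2}\Big)\,\mathbf v_j^tM_j\mathbf v_j\ \le\ \mathbf v_j^tA_j^{-1}\mathbf v_j\ \le\ \Big(1+\frac{C_A}{2}\Big)\,\mathbf v_j^tM_j\mathbf v_j.$$

As $\mathbf v_j$ is arbitrary, $M_j$ is positive definite and (3.3) holds. ∎

The estimate on the finest grid is now immediate. By (2.3) and (3.3), the ratio $\mathbf v^tB_\ell^{-1}\mathbf v\,/\,\mathbf v^tT_\ell^{-1}\mathbf v$ lies in the interval (1.2), because this interval contains $1$ and $F_\ell$ is nonnegative definite. Hence, under the assumptions of the theorem,

$$\kappa(B_\ell^{-1}A)\ \le\ \frac{2+C_A}{2-c_A}\ \kappa(T_\ell^{-1}A) \tag{3.5}$$

for any number of levels.

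**Remark** One ingredient is shared with the proof in [13]. Lemma 3.1 is the vector form of the inequality $(1-\xi)^2(1+2\xi)\le1$, with which each of the two inductive estimates in [13] ends. The block square roots, the four transformed matrices and the two inductive estimates themselves are no longer needed.

Moreover, the bounds (3.3) need not be known in advance. The relations (3.4) hold without any approximation property, and $c_A$, $C_A$ enter only in the final comparison. The number $2$ in (3.3) is the factor $2$ in (3.1).

## 4 Further issues

### 4.1 Approximate inversion of $A_{11}$

In practice, $A_{11}$ is replaced in (2.1) by an approximation $P_k$, such as an incomplete factorization. The analysis in [13] does not cover this variant (see subsection 4.2 there). The above proof does.

**Corollary 4.1** *At each level, replace $A_{11}$ throughout (2.1) by an SPD matrix $P_k$. Theorem 3.1 and (3.5) remain valid, with (3.2) assumed for the modified $T_k$.*

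**Proof** Relation (2.4) is unchanged, and (2.3) holds with $P_k$ in place of $A_{11}$ in $F_k$ and $p_k$. Section 3 uses no property of $p_k$, and only that $F_k$ is symmetric nonnegative definite. ∎

Whether a particular $P_k$ yields (3.2) with level independent constants is a separate two-level question, which we do not address.

### 4.2 Sharpness of the bounds

Neither bound in (3.3) can be improved in terms of $c_A$ and $C_A$ alone. We show this with a diagonal hierarchy. Examples of a similar kind are used by Wong [15] to exhibit divergent V cycles.

Let $d=C_A$ or $d=-c_A$, and let $0<\xi<1$ with $d\xi<1$. Take $A_k=(1-d\xi)^kI$ of order $k$, with $A_{11}$ of order one, and $R_k=\xi A_k^{-1}$. Then $\lambda_{\max}(R_kA_k)=\xi$ and

$$A_k^{-1}-T_k^{-1}=d\,\mathrm{diag}(0,1,\dots,1)\,R_k,$$

so that (3.2) holds.

All the matrices are diagonal. By (2.2) and (2.3), the last diagonal entry $\mu_k$ of $M_kA_k$ satisfies

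$$\mu_k=\xi(2-\xi)+q\,\mu_{k-1},\qquad q=(1-\xi)^2(1-d\xi)=1-(2+d)\xi+\mathcal O(\xi^2).$$

Since $d>-2$, one has $0<q<1$ for small $\xi$, whence

$$\lim_{\xi\to0}\ \lim_{k\to\infty}\mu_k=\lim_{\xi\to0}\frac{\xi(2-\xi)}{1-q}=\frac{2}{2+d}.$$

Both ends of (1.2) are thus approached.

If instead $d=-2$, then $1-q=\xi^2(3-2\xi)$ and the double limit is infinite. The assumption $c_A<2$ is therefore necessary for a uniform upper bound.
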